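# A converse to the Lions–Stampacchia theorem for quadratic operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a continuous polynomial operator of degree at most two, from a real reflexive Banach space into its dual, is pseudo-monotone in the sense of Brezis if and only if its variational inequality is solvable for every nonempty bounded closed convex set and every right-hand side. The bound on the degree is sharp: on $\ell^2$ the equivalence fails for homogeneous cubic operators.

**Mathematics Subject Classification.** 47H05, 47J20, 46G25, 49J40.

**Keywords and phrases.** Variational inequality, pseudo-monotone operator, polynomial operator.

## 1. Introduction and notation

Let $X$ be a real reflexive Banach space with dual $X^*$. We write $\langle\cdot,\cdot\rangle$ for the duality pairing and $\rightharpoonup$ for weak convergence. Given $A:X\to X^*$, a convex set $K\subset X$ and $f\in X^*$, the variational inequality $\mathcal V(A,K,f)$ asks for $u\in K$ with
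$$\langle Au-f,v-u\rangle\ge0\qquad\forall v\in K.$$
We call $A$ *solvable* if this problem has a solution for every nonempty bounded closed convex set $K$ and every $f\in X^*$.

By the theorem of Lions and Stampacchia [8], coercive bounded linear operators on a Hilbert space are solvable. Brezis ([1], Thm. 24; see also [9], Prop. 2.3) proved that all *pseudo-monotone* operators are solvable. These are the operators which are bounded on bounded sets and satisfy
$$\Big[u_n\rightharpoonup u,\ \ \limsup_n\langle Au_n,u_n-u\rangle\le0\Big]\ \Longrightarrow\ \Big[\langle Au,u-v\rangle\le\liminf_n\langle Au_n,u_n-v\rangle\ \ \forall v\in X\Big].\tag{1.1}$$

Some hypothesis is needed even for an affine operator on a Hilbert ball [5]. Ernst and Théra [3] showed that, for bounded linear operators on a Hilbert space, Brezis's hypothesis is necessary. They asked whether this remains true in reflexive spaces. They also gave a continuous, positively homogeneous operator which violates (1.1), although $\mathcal V(A,K,0)$ always has a solution. For Minty's inequality, by contrast, a converse is available without any linearity (see [7]).

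Thus pseudo-monotonicity ceases to be necessary somewhere between linear and general nonlinear operators. The purpose of this note is to find the degree at which this happens for polynomial operators.

We call $A$ *quadratic* if
$$Au=A0+Lu+Q(u,u),$$
where $L:X\to X^*$ is bounded and linear and $Q:X\times X\to X^*$ is bounded, bilinear and symmetric. Either may be zero. The derivative of $A$ is $A'(u)=L+2Q(u,\cdot)$.

We prove (Thm. 3.1, Sect. 3) that a quadratic operator is solvable if and only if it is pseudo-monotone. The special case $Q=0$ answers the question of [3]. In degree three the statement is false (Ex. A.1), and there are even solvable cubic operators which are neither pseudo-monotone nor gradients (Ex. A.3).

The quadratic case does not follow from the linear one by linearization, and it is not a local fact. Consider the operator $(u_j)\mapsto(u_j-u_j^2)$ on $\ell^2$. All its derivatives are pseudo-monotone. Its variational inequalities have solutions on all nonempty closed convex subsets of the ball of radius $\sqrt2$, although (1.1) fails in that ball. Nevertheless it is not solvable (Ex. A.4).

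The sets without solutions that we construct are closed convex hulls of curves. Two ideas come from [3]: diagonalizing the operator along a weakly null sequence, and using a slowly increasing radius to push a would-be solution to infinity. The main difficulty is to exclude all convex combinations of points of the curve. We do this by sampling the translates of a band-limited function, which makes the quadratic and cubic sums in the problem exactly translation invariant. We can then use a translation identity of the type used by Esteban and Lions [4], together with a reflection inequality as in the method of moving planes [6].

We leave open the description of the solvable operators of degree three.

## 2. Two technical propositions

Let $A$ be quadratic. By reflexivity, every weakly null sequence has a subsequence $\{x_n\}$ for which there are $a,b\in\mathbb R$ and $w,\ell\in X^*$ with
$$\begin{gathered}\langle Lx_n,x_n\rangle\to a,\qquad\langle Q(x_n,x_n),x_n\rangle\to b,\qquad Q(x_n,x_n)\rightharpoonup w,\\ 2\langle Q(u,x_n),x_n\rangle\to\ell(u)\quad\forall u\in X.\end{gathered}\tag{2.1}$$
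Our first proposition is a quadratic counterpart of [3], Proposition 2.1.

**Proposition 2.1.** *Let $x_n\rightharpoonup0$ satisfy (2.1), let $Z\subset X$ be a compact set containing $0$, and let $\varepsilon>0$. There is a family $\{y_k\}_{k\in\mathbb Z}$ of terms of $\{x_n\}$, with distinct indices, such that the following holds. If $z,z'\in Z$, $\sum_k|t_k|\le1$ and $u=z+\sum_kt_ky_k$, then*
$$\big|\langle Au,y_k\rangle-(a+\ell(u))t_k-bt_k^2\big|\le\varepsilon2^{-|k|}\qquad\forall k\in\mathbb Z,\tag{2.2}$$
$$\Big|\langle Au-Az,z'\rangle-\langle w,z'\rangle\sum_kt_k^2\Big|\le\varepsilon,\qquad|\ell(u-z)|\le\varepsilon.\tag{2.3}$$

*Proof.* List the integers as $0,1,-1,2,-2,\dots$, and write $i\prec k$ if $i$ comes before $k$. The numbers $\varepsilon_k=\varepsilon2^{-|k|}/8$ do not increase along this list. Suppose that $y_i$ has been chosen for $i\prec k$. The set
$$D_k=\Big\{z+\sum_{i\prec k}t_iy_i:\ z\in Z,\ \sum_{i\prec k}|t_i|\le1\Big\}$$
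is compact, and it contains $Z$ and the vectors $y_i$, $i\prec k$. For $x=x_n$, each of the quantities
$$\begin{gathered}\langle Ap,x\rangle,\qquad\ell(x),\qquad\langle w,x\rangle,\qquad\langle A'(p)x,x\rangle-a-\ell(p),\\ \langle Q(x,x),x\rangle-b,\qquad\langle A'(p)x,p'\rangle,\qquad\langle Q(x,x)-w,p'\rangle\end{gathered}$$
tends to zero as $n\to\infty$. These functions of $(p,p')$ are equi-Lipschitz on $D_k\times D_k$, so the convergence is uniform there. Take for $y_k$ a term, later than those already chosen, for which all seven are at most $\varepsilon_k$ in absolute value on $D_k\times D_k$.

Let $u$ be as in the statement, and put $p_k=z+\sum_{i\prec k}t_iy_i\in D_k$. Telescoping gives
$$Au=Ap_k+\sum_{i\succeq k}\big(t_iA'(p_i)y_i+t_i^2Q(y_i,y_i)\big).\tag{2.4}$$
Pair this identity with $y_k$. The first term contributes at most $\varepsilon_k$ in absolute value. The term $i=k$ differs from $(a+\ell(p_k))t_k+bt_k^2$ by at most $2\varepsilon_k$. The remaining terms contribute at most
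$$\sum_{i\succ k}\big(|t_i|\varepsilon_i+t_i^2(\varepsilon_i+\varepsilon_k)\big)\le3\varepsilon_k.$$
Since $|\ell(u-p_k)|\le\varepsilon_k$, we obtain (2.2).

For $k=0$ we have $p_0=z$, which gives the second estimate in (2.3). Pairing (2.4) for $k=0$ with $z'$ gives the first. $\square$

We now introduce the function from which our curves are built. Choose a nonzero real even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(x)e^{-2\pi ix\xi}dx$ is supported in $[-\frac18,\frac18]$. Put
$$g(x)=\int_x^\infty s\varphi(s)^2\,ds,\qquad g_\theta=g(\cdot-\theta).$$
Then $g$ is a nonnegative even Schwartz function, nonincreasing on $[0,\infty)$. Since $g'=-x\varphi^2$, the Fourier transform of $g$ is supported in $[-\frac14,\frac14]$. We scale $\varphi$ so that $\int g=1$.

If $F$ is a product of one, two or three translates of $g$, its Fourier transform vanishes at all nonzero integers. The Poisson summation formula therefore gives
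$$\sum_{k\in\mathbb Z}F(k)=\int_{\mathbb R}F(x)\,dx.\tag{2.5}$$
Moreover, since $1+|\theta|\le(1+|k|)(1+|k-\theta|)$, there is a constant $C_0$ such that
$$\sum_k2^{-|k|}\big(|g|+|g'|+|g''|\big)(k-\theta)\le C_0(1+\theta)^{-5}\qquad\forall\theta\ge0.\tag{2.6}$$

**Proposition 2.2.** *Let $q\in\{1,2\}$. There are $\delta\in(0,\frac12)$, $\varepsilon>0$ and a compact interval $I$ of positive length with the following property. Put*
$$R(\theta)=1-\frac{\delta}{1+\theta},\qquad R(\infty)=1.$$
*Let $\mu$ be a Borel probability measure on $[0,\infty]$, let $m\in I$ and $|\beta|\le\varepsilon$, and let $E\in C^1([0,\infty))$ satisfy $|E(\theta)|+|E'(\theta)|\le\varepsilon(1+\theta)^{-2}$. Define*
$$h=\int_{[0,\infty)}R(\sigma)g_\sigma\,d\mu(\sigma),\qquad W(\theta)=\int_{\mathbb R}(h^q+\beta h)g_\theta\,dx+E(\theta),\qquad W(\infty)=0.$$
*Then the support of $\mu$ is not contained in the set of maximum points of the continuous function $P=R\,(W-m)$ on $[0,\infty]$.*

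*Proof.* In this proof $\|\cdot\|$ is the norm of $L^{q+1}(\mathbb R)$, and $\kappa=\|g\|^{q+1}$.

We first choose the constants. The continuous function
$$H(\sigma_1,\dots,\sigma_q)=\int g_{\sigma_1}\cdots g_{\sigma_q}\,g''\,dx$$
satisfies $H(0)=-q\int g^{q-1}(g')^2<0$. Fix $c,d>0$ such that $H\le-4c$ on $[-d,d]^q$.

The function $\theta\mapsto\|g+g_\theta\|$ is continuous and tends to $2^{1/(q+1)}\|g\|$ at infinity. By strict convexity it is less than $2\|g\|$ for $\theta\ne0$. Hence there is $\eta\in(0,\kappa/8)$ such that
$$\|g\|^q\,\|g+g_\theta\|<2\kappa-14\eta\qquad\text{for }|\theta|\ge d.\tag{2.7}$$
Set $I=[\kappa-4\eta,\kappa-3\eta]$. Below, $C$ denotes constants depending only on the data fixed so far. We take $\delta$ small in terms of these data, and then $\varepsilon\le\delta$ small in terms of $\delta$.

Write $d\nu=R\,d\mu$ on $[0,\infty)$, and
$$U(\theta)=\int h^qg_\theta\,dx,\qquad V(\theta)=\int hg_\theta\,dx.$$
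Then $W=U+\beta V+E$, $U\ge0$, and
$$|W-U|+|W'-U'|\le C\varepsilon.\tag{2.8}$$

Suppose that $P$ equals its maximum $M$ at every point of $S=\operatorname{supp}\mu$. We have
$$P(0)-P(\infty)=(1-\delta)W(0)+\delta m\ge\delta\kappa/2-C\varepsilon>0.$$
Thus $S$ is a compact subset of $[0,\infty)$, and the total mass of $\nu$ lies in $[1-\delta,1]$.

The inequality $W\le m+M/R$ holds everywhere, with equality on $S$. Put $\rho=R'/R^2$, so that $\delta(1+\theta)^{-2}\le\rho(\theta)\le4\delta$. Then
$$W'\le-M\rho\ \text{ on }S,\qquad W'=-M\rho\ \text{ on }S\setminus\{0\}.\tag{2.9}$$
By Fubini's theorem we have the translation identity
$$\int(U'+\beta V')\,d\nu=-\int_{\mathbb R}(h^q+\beta h)h'\,dx=0.\tag{2.10}$$
Finally, for $\theta\in S$ we have $\sup|h-g_\theta|\le C(\delta+\operatorname{diam}S)$. Together with (2.8), this gives
$$W\ge\kappa-C(\delta+\operatorname{diam}S)\quad\text{on }S.\tag{2.11}$$
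We now show that no value of $M$ is possible.

*Case 1: $M\ge\eta$.* By (2.9), at every $\theta\in S$,
$$U'+\beta V'=W'-E'\le-(\eta\delta-\varepsilon)(1+\theta)^{-2}<0.$$
This contradicts (2.10).

*Case 2: $M\le-\eta$.* Now (2.9) gives
$$U'+\beta V'\ge(\eta\delta-\varepsilon)(1+\theta)^{-2}\quad\text{on }S\setminus\{0\}.$$
It remains to estimate the contribution of $\theta=0$ to (2.10). For $x,\sigma\ge0$ we have $g(x-\sigma)\ge g(-x-\sigma)$, and hence $h(x)\ge h(-x)\ge0$. Therefore
$$U'(0)=\int_0^\infty\big(h(x)^q-h(-x)^q\big)\big(-g'(x)\big)\,dx\ge0.$$
Also, $V(\theta)=\int G(\theta-\sigma)\,d\nu(\sigma)$, where $G=g*g$ is an even Schwartz function. Since $G'(0)=0$,
$$|V'(0)|\le CJ,\qquad\text{where }J=\int_{(0,\infty)}(1+\sigma)^{-2}\,d\nu(\sigma).$$
Relation (2.10) now yields $0\ge(\eta\delta-\varepsilon-C\varepsilon)J$. Hence $J=0$, that is, $S=\{0\}$. By (2.11), $W(0)\ge\kappa-C\delta>m$. So $M=P(0)>0$, a contradiction.

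*Case 3: $|M|<\eta$.* Since $W=m+M/R$ on $S$ and $R>\frac12$,
$$\kappa-6\eta\le W\le\kappa-\eta\quad\text{on }S.\tag{2.12}$$
For $\theta,\sigma\in S$, we use (2.8), Hölder's inequality and $\|h\|\le\|g\|$ to obtain
$$2\kappa-14\eta\le U(\theta)+U(\sigma)\le\|g\|^q\,\|g_\theta+g_\sigma\|.$$
By (2.7), $\operatorname{diam}S<d$. Let $\theta_-=\min S$ and $\theta_+=\max S$. For $\theta\in[\theta_-,\theta_+]$,
$$U''(\theta)=\int H(\sigma_1-\theta,\dots,\sigma_q-\theta)\,d\nu(\sigma_1)\cdots d\nu(\sigma_q)\le-c.$$
If $\theta_-<\theta_+$, then $\theta_+>0$, so (2.8) and (2.9) give $U'(\theta_-)\le C\delta$ and $U'(\theta_+)\ge-C\delta$. Consequently
$$c(\theta_+-\theta_-)\le U'(\theta_-)-U'(\theta_+)\le C\delta.$$
Thus $\operatorname{diam}S\le C\delta$, which is also true if $\theta_-=\theta_+$. By (2.11), $W\ge\kappa-C\delta>\kappa-\eta$ on $S$. This contradicts (2.12). $\square$

## 3. The main result

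**Theorem 3.1.** *Let $X$ be a real reflexive Banach space and let $Au=A0+Lu+Q(u,u)$ be a quadratic operator from $X$ to $X^*$. The following are equivalent.*

(i) *$A$ is pseudo-monotone.*

(ii) *$\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K\subset X$ and every $f\in X^*$.*

(iii) *Every sequence $x_n\rightharpoonup0$ satisfies*
$$\langle Q(x_n,x_n),x_n\rangle\to0,\tag{3.1}$$
$$\liminf_n\langle Lx_n,x_n\rangle\ge0\quad\text{and}\quad\langle Q(u,x_n),x_n\rangle\to0\ \ \forall u\in X,\tag{3.2}$$
$$\big[\langle Lx_n,x_n\rangle\to0\big]\Longrightarrow\big[Q(x_n,x_n)\rightharpoonup0\big].\tag{3.3}$$

*Proof.* (i) $\Rightarrow$ (ii). This is Brezis's theorem.

(iii) $\Rightarrow$ (i). The operator $A$ is bounded on bounded sets. Let $u_n=u+x_n$ satisfy the premise of (1.1). We have
$$Au_n=Au+Lx_n+2Q(u,x_n)+Q(x_n,x_n),$$
so (3.1) and (3.2) give $\langle Au_n,x_n\rangle=\langle Lx_n,x_n\rangle+o(1)$. By the premise and (3.2), both sides tend to zero. Then (3.3) gives $Au_n\rightharpoonup Au$. Hence $\langle Au_n,u_n-v\rangle\to\langle Au,u-v\rangle$ for every $v\in X$.

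(ii) $\Rightarrow$ (iii). We use the following observation twice. Let $T$ be a compact metrizable space and let $\gamma:T\to X$ be weakly continuous. The set
$$K_\gamma=\Big\{\int_T\gamma\,d\mu:\ \mu\text{ a Borel probability measure on }T\Big\}$$
is the image of a weak-star compact convex set under an affine map which is continuous for the weak topology of $X$. It is therefore convex, bounded and closed, and it contains $\gamma(T)$. If $u=\int\gamma\,d\mu$ solves $\mathcal V(A,K_\gamma,f)$, then the continuous function $\langle Au-f,\gamma(\cdot)\rangle$ is nowhere smaller than its $\mu$-average. Hence
$$\langle Au-f,\gamma(\cdot)\rangle\ \text{ attains its minimum at every point of }\operatorname{supp}\mu.\tag{3.4}$$

*Step 1: proof of (3.1) and (3.2).* Suppose that one of them fails. After passing to a subsequence, we have (2.1) with $b\ne0$, or $a<0$, or $\ell\ne0$. Put $q=2$ if $b\neq0$ and $q=1$ otherwise. Let $\delta,\varepsilon,I,R$ be given by Proposition 2.2.

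Property (ii) is preserved when $A$ is replaced by $u\mapsto\lambda A(u_0+ru)$ with $\lambda,r>0$. This replaces $a$ by $\lambda r(a+\ell(u_0))$ and $b$ by $\lambda r^2b$.

- If $q=2$, we change the sign of the sequence if necessary so that $b<0$. Taking $u_0=0$, $\lambda=1/(|b|r^2)$ and $r$ large, we may assume that $b=-1$ and $|a|\le\varepsilon/2$.
- If $q=1$, there is $u_0$ with $a+\ell(u_0)<0$. We may therefore assume that $b=0$ and $a=-1$.

From now on $A$ and the limits in (2.1) refer to this normalized operator.

Choose $z\ne0$, with $\|z\|\le1$, so small that $|\ell(z)|\le\varepsilon/4$ and that $|\langle Au,z\rangle|$ is at most half the length of $I$ whenever $\|u\|\le1+\sup_n\|x_n\|$. Choose $f\in X^*$ such that $-\langle f,z\rangle$ is the midpoint of $I$. Apply Proposition 2.1 to the operator $u\mapsto Au-f$ and the segment $Z=[0,z]$, with tolerance $\varepsilon'=\min(\varepsilon/4,\varepsilon/C_0)$. Define
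$$\gamma(\theta)=R(\theta)\Big(z+\sum_{k\in\mathbb Z}g(k-\theta)y_k\Big)\quad(0\le\theta<\infty),\qquad\gamma(\infty)=z.$$
This curve is norm continuous on $[0,\infty)$. It is weakly continuous at $\infty$, because $\sum_kg(k-\theta)=1$, each coefficient tends to zero as $\theta\to\infty$, and $y_k\rightharpoonup0$ as $|k|\to\infty$.

By (ii), $\mathcal V(A,K_\gamma,f)$ has a solution $u=\int\gamma\,d\mu$. With $h$ as in Proposition 2.2,
$$u=\Big(\int R\,d\mu\Big)z+\sum_kh(k)y_k,\qquad h\ge0,\qquad\sum_kh(k)\le1.$$
Our choices give $m:=\langle Au-f,z\rangle\in I$, and (2.3) gives $|\ell(u)|\le\varepsilon/2$. By (2.2),
$$-\langle Au-f,y_k\rangle=h(k)^q+\beta h(k)+e_k,\qquad|e_k|\le\varepsilon'2^{-|k|}.$$
Here $\beta=-\ell(u)$ if $q=1$, and $\beta=-a-\ell(u)$ if $q=2$. In both cases $|\beta|\le\varepsilon$.

By (2.6), the function $E(\theta)=\sum_ke_kg(k-\theta)$ satisfies the hypothesis of Proposition 2.2. By (2.5) and Tonelli's theorem,
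$$\sum_kh(k)^jg(k-\theta)=\int_{\mathbb R}h^jg_\theta\,dx\qquad(j=1,2).$$
It follows that
$$-\langle Au-f,\gamma(\theta)\rangle=R(\theta)\big(W(\theta)-m\big)\qquad\forall\theta\in[0,\infty].$$
So (3.4) contradicts Proposition 2.2.

*Step 2: proof of (3.3).* Suppose that (3.3) fails. By Step 1, a subsequence satisfies (2.1) with $a=b=0$, $\ell=0$ and $w\ne0$. In particular $X$ is infinite dimensional. Choose linearly independent vectors $z_1,z_2$ with
$$\langle w,z_1\rangle\int g^2=4.$$
Since $A$ is bounded on bounded sets, there is $f\in X^*$ such that $\langle A0-f,z_1\rangle=-2$ and
$$\langle Au-f,z_2\rangle\ge1\qquad\text{whenever }\|u\|\le\|z_1\|+\|z_2\|+\sup_n\|x_n\|.$$
Put $z(s)=\tau(sz_1+s^2z_2)$, where $\tau\in(0,1]$ is so small that $|\langle Az(s)-A0,z_1\rangle|\le1$ for all $s\in[0,1]$.

Apply Proposition 2.1 to $u\mapsto Au-f$ and $Z=\{s_1z_1+s_2z_2:0\le s_1,s_2\le1\}$, with tolerance $\varepsilon'=\min(1/2,\tau/(12C_0))$. The curve
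$$\gamma(s)=z(s)+\sum_kg(k-1/s)y_k\quad(0<s\le1),\qquad\gamma(0)=0,$$
is weakly continuous, as in Step 1. Let $u=\int\gamma\,d\mu$ solve $\mathcal V(A,K_\gamma,f)$, and put $m_j=\langle Au-f,z_j\rangle$. Then
$$\psi(s):=\langle Au-f,\gamma(s)\rangle=\tau(m_1s+m_2s^2)+F(s),$$
where $F(0)=0$ and $F(s)=\sum_k\langle Au-f,y_k\rangle\,g(k-1/s)$ for $s>0$.

By (2.2), $|\langle Au-f,y_k\rangle|\le\varepsilon'2^{-|k|}$. Hence (2.6) gives
$$|F(s)|\le C_0\varepsilon's^5,\qquad|F'(s)|\le C_0\varepsilon's^3,\qquad|F''(s)|\le3C_0\varepsilon's.$$
Thus $F\in C^2([0,1])$, $F'(0)=0$, and $|F'|,|F''|\le\tau/4$. Since $m_2\ge1$, the function $\psi$ is strictly convex. By (3.4), $u=\gamma(s)$, where $s$ is the unique minimum point of $\psi$ on $[0,1]$.

If $s=0$, then $u=0$ and $\psi'(0)=-2\tau<0$, which is impossible. If $s>0$, then $\sum_kg(k-1/s)^2=\int g^2$ by (2.5), and (2.3) gives
$$m_1\ge-2-1+4-\varepsilon'\ge\tfrac12.$$
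Then $\psi'(s)\ge\tau/4>0$, which is again impossible at a minimum point. This proves (3.3) and completes the proof. $\square$

Condition (iii) involves $L$ only through $\langle Lx,x\rangle$. It is unaffected when $Q$ is multiplied by a nonzero number, and it is preserved under sums. This gives an extension of [3], Corollary 3.2.

**Corollary 3.2.** *On a real reflexive Banach space, the sum of two solvable quadratic operators is solvable. For every real $\lambda\ne0$, the operator $u\mapsto Lu+Q(u,u)$ is solvable if and only if $u\mapsto L^*u+\lambda Q(u,u)$ is.*

**Remark 3.3.** In [3] the single right-hand side $f=0$ is enough to force pseudo-monotonicity. In degree two it is not. On an infinite dimensional Hilbert space, let $Au=\|u\|^2e$ with $e\neq0$. Any minimum point of $\langle e,\cdot\rangle$ on $K$ solves $\mathcal V(A,K,0)$, but (3.3) fails.

## A. Appendix

We show here that Theorem 3.1 extends neither to degree three nor to subsets of a prescribed ball. Hilbert spaces are identified with their duals, and $\{e_n\}$ is the canonical basis of $\ell^2$.

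**Example A.1.** On $\mathbb R\times\ell^2\cong\ell^2$, consider the continuous homogeneous quartic polynomial
$$\Phi(s,x)=\sum_jx_j^2(x_j-s)^2.$$
Its gradient $A$ is a homogeneous cubic operator which is solvable but not pseudo-monotone.

Indeed, $\Phi$ is weakly sequentially lower semicontinuous by Fatou's lemma. So $\Phi-f$ has a minimum point on every nonempty bounded closed convex set $K$, and this point solves $\mathcal V(A,K,f)$. On the other hand, $u_n=(1,\frac34e_n)$ converges weakly to $u=(1,0)$, and $\langle Au_n,u_n-u\rangle=-\frac9{64}$. Thus (1.1) fails for $v=u$.

Minimization is not the only source of such examples. The next lemma combines the disjoint open sets of [3], Example A.1, with the following theorem of Browder [2]. If $C$ is a nonempty compact convex subset of a Euclidean space and $F:[0,1]\times C\to C$ is continuous, then $\{(t,x):F(t,x)=x\}$ has a connected subset meeting both $\{0\}\times C$ and $\{1\}\times C$.

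**Lemma A.2.** *Let $A:\ell^2\to\ell^2$ be continuous and bounded on bounded sets, and let $K$ be nonempty, bounded, closed and convex. Let $\Omega_1,\Omega_2,\dots$ be pairwise disjoint relatively open subsets of $K$, and put $\Omega_0=K\setminus\bigcup_{i\ge1}\Omega_i$. If (1.1) holds for every sequence contained in a single $\Omega_i$, $i\ge0$, then $\mathcal V(A,K,f)$ has a solution for every $f$.*

*Proof.* Let $\{v_n\}$ be dense in $K$. For $n\le t\le n+1$ put
$$K_t=\operatorname{conv}\{v_1,\dots,v_n,\ v_1+(t-n)(v_{n+1}-v_1)\}.$$
The solution set $S_t$ of $\mathcal V(A,K_t,f)$ is compact. It is the fixed point set of $x\mapsto\operatorname{proj}_{K_t}(x-Ax+f)$, and this map is jointly continuous in $(t,x)$.

We claim that some $\Omega_i$ meets $S_t$ for arbitrarily large $t$. If $\Omega_0$ does not, there is $t_0$ such that $S_t\subset\bigcup_{i\ge1}\Omega_i$ for all $t\ge t_0$. For each integer $n>t_0$, Browder's theorem on $[t_0,n]\times K_n$ gives a connected subset of this union meeting $S_{t_0}$ and $S_n$. This subset lies in a single $\Omega_i$. The compact set $S_{t_0}$ meets only finitely many of the $\Omega_i$, so the claim follows.

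We can therefore choose $t_n\to\infty$ and $u_n\in S_{t_n}\cap\Omega_i$, with $i$ fixed and $u_n\rightharpoonup u\in K$. By density and boundedness,
$$\limsup_n\langle Au_n-f,u_n-v\rangle\le0\qquad\forall v\in K.$$
Taking $v=u$ gives the premise of (1.1). Its conclusion then shows that $u$ solves $\mathcal V(A,K,f)$. $\square$

To apply the lemma we use one observation. Let $u_n\rightharpoonup u$ in $\ell^2$, and let $c_{n,j}$ be uniformly bounded numbers which are nonnegative except possibly for one fixed index $j$. Since $\sum_j|u_j|\,|u_{n,j}-u_j|\to0$, we have
$$\liminf_n\sum_jc_{n,j}\,u_{n,j}(u_{n,j}-u_j)\ge0.\tag{A.1}$$

**Example A.3.** Let $B\ne0$ be a bounded skew-adjoint operator on $\ell^2$. The cubic operator
$$Au=\tfrac34\|u\|^2u-(u_j^3)_j+Bu$$
is solvable, but it is neither pseudo-monotone nor a gradient.

Indeed, $\langle Ae_n,e_n\rangle=-\frac14$, and $A'(0)=B$ is not symmetric. Given $K$, the sets $\Omega_i=\{u\in K:2u_i^2>\|u\|^2\}$, $i\ge1$, are disjoint and relatively open. Let $u_n\rightharpoonup u$ stay in one $\Omega_i$, $i\ge0$, and satisfy the premise of (1.1). We have $\langle Bu_n,u_n-u\rangle\to0$, and (A.1) applies with $c_{n,j}=\frac12\|u_n\|^2-u_{n,j}^2$. Hence $\|u_n\|^2\|u_n-u\|^2\to0$. Since $\|u_n-u\|^2\le\|u_n\|^2+o(1)$, it follows that $u_n\to u$. So (1.1) holds for this sequence, and Lemma A.2 applies.

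**Example A.4.** Let $Au=(u_j-u_j^2)_j$ on $\ell^2$. Each $A'(u)$ is the identity plus a compact linear operator, and is therefore pseudo-monotone. However, (3.1) fails for $x_n=e_n$, so $A$ is not solvable by Theorem 3.1.

Condition (1.1) already fails for $u_n=\sqrt2\,e_n$. Yet $\mathcal V(A,K,f)$ has a solution for every $f$ and every nonempty closed convex $K\subset\{\|u\|\le\sqrt2\}$. Indeed, the sets $\Omega_i=\{u\in K:u_i>1\}$, $i\ge1$, are then disjoint. For a weakly convergent sequence in one $\Omega_i$, $i\ge0$, relation (A.1) applies with $c_{n,j}=1-u_{n,j}$. Together with the weak sequential continuity of $A$, this gives (1.1) for that sequence, and Lemma A.2 applies.
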